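# A Short Proof of the Order of Bus and Dekker's Algorithm M, and a Corrected Theorem for Algorithm R

Claude

*Autonomous unpublished manuscript*

A short proof is given that algorithm M of Bus and Dekker has order at least 1.618… for a $C^4$ function whose only zero in the initial interval is simple. As in their paper, the order refers to exact arithmetic and zero tolerance. For such a function of class $C^5$, the same argument gives algorithm R order at least 1.839…, provided that only finitely many interpolated values are rejected in favor of a midpoint. The published theorem omits this proviso and is false without it: the exact worst-case order is 1.828…. The bounds of four and five times the cost of bisection are also proved.

Key Words and Phrases: zero finding, order of convergence, divided differences, rational interpolation, bisection

## 1. INTRODUCTION

Bus and Dekker [2] derived two algorithms, M and R, from Dekker's zero finder [4]. Their cost is at most a fixed multiple of the cost of bisection, whereas the bound for Brent's method [1] is quadratic in it. The main results of [2] assert that this protection does not lower the order of convergence at a simple zero. The orders stated are $p_1\approx1.618$ for M and $p_2\approx1.839$ for R, where $p_1^2=p_1+1$ and $p_2^3=p_2^2+p_2+1$.

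The proofs in [2], the only ones we know, divide into nested cases according to which Taylor coefficients vanish. They list the periodic patterns of steps that can occur, and leave the checking of these lists to the reader. Our proofs of the two order theorems need no such lists. With the zero placed at the origin, the sign of an interpolated value is read off from a divided difference of $g(x)=x/f(x)$. The three steps preceding a safeguarding step then force $g''$ to change sign. So if such steps recur, the zero is degenerate, and one line of integer exponents shows that the degeneracy pays for them.

Section 2 describes the iteration and proves the lemmas common to both algorithms. Section 3 proves Theorems 3.3.1 and 3.3.2 of [2], on algorithm M, in full.

Section 4 treats algorithm R. Theorem 4.3.1 of [2] is proved in full, but Theorem 4.3.2 is false as printed. Its proof overlooks that an interpolated value may be rejected in favor of the midpoint. We prove it for the runs which that proof considers, namely those with finitely many rejections.

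Section 5, on which the earlier sections do not depend, settles the remaining runs. It gives the sharp order, a counterexample, and a small repair of the algorithm. Section 6 contains conclusions.

Several ingredients come from earlier work. The use of signs to constrain Taylor coefficients, the exponents 1, 4, 7 after a bisection, and the cancellation after a doubled step all appear in [2]. The error of rational interpolation was studied by Jarratt and Nudds [5]. Its formulation through divided differences of $1/f$ goes back to Larkin [6]; see also Cassel [3].

## 2. THE COMMON ITERATION

### 2.1 Data

The function $f$ is continuous between $x_0$ and $x_1$, with $f(x_0)f(x_1)\le0$. The tolerance satisfies $\delta(x)\ge\tau>0$. We put $t=\log_2(|x_1-x_0|/\tau)$ and assume $t>1$, since otherwise both algorithms stop at once.

### 2.2 Definition

The state consists of the endpoints $b,c$ of the *bracket*, with $f(b)f(c)\le 0$ and $|f(b)|\le|f(c)|$, two further points $a,d$, and a counter $k$. Initially $\{b,c\}=\{x_0,x_1\}$ (with $b=x_1$ in case of a tie), $a=c$, and $k=0$. Put $m=\frac12(b+c)$. As long as $|b-c|>2\delta(b)$, the following step is performed. It costs one evaluation of $f$.

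S1. Choose a *proposal* $y$ according to Section 3.1 or 4.1.

S2. If $y$ lies in the closed interval between $b$ and $m$, it is *accepted*. Then $x=y$, except that $x=b+\operatorname{sign}(c-b)\delta(b)$ if $|y-b|\le\delta(b)$. Otherwise $y$ is *rejected*, and $x=m$.

S3. Let $e\in\{b,c\}$ satisfy $f(e)f(x)\le0$, taking the more recent point if both do. Replace $(b,c,a,d)$ by

$$
\begin{array}{ll}
(x,e,b,a)&\text{if }|f(x)|\le|f(e)|,\\
(b,x,x,a)&\text{if }|f(x)|>|f(e)|\text{ and }e=b,\\
(c,x,x,b)&\text{otherwise.}
\end{array}
$$

S4. If the new bracket is at most half as long as the old one, the step *halves* and $k$ is reset to 0. Otherwise $k$ increases by 1. (In the notation of [2], $k=i-1-j_i$.)

The proposals are built from

$$
l=b-\frac{f(b)}{f[a,b]},\qquad r=b-\frac{(b-a)f[a,d]f(b)}{f[a,d]f(b)-f[b,d]f(a)},
$$

where square brackets denote divided differences. The values assigned when a denominator vanishes will not matter. Here $l$ is the secant point, and $r$ is the zero of the function $(x-r)/(\alpha x+\beta)$ that interpolates $f$ at $a,b,d$. Equivalently, $(x-l)/f(x)$ has divided difference zero at $a,b$, and $(x-r)/f(x)$ has divided difference zero at $a,b,d$.

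### 2.3 Additional Definitions and Remarks

2.3.1 A step *crosses* if $e=b$. Since $x$ lies between $b$ and $m$, a step halves exactly when it crosses or has $x=m$. A step that proposes $l$ or $r$ is called *plain*.

2.3.2 As in [2], statements on order concern the limiting process with $\delta=0$ and exact arithmetic, in which derivatives are used if nodes coincide. In these statements $f$ is at least $C^4$, has just one zero $z$ in the initial bracket, and $f'(z)\ne0$. By translating and scaling we take $z=0$ and $f'(0)=1$. We assume that no iterate equals 0, since the order is then infinite.

Let $b_i$ be the value of $b$ after $i$ steps. The *order* is

$$\liminf_{i\to\infty}\,\bigl(\log(1/|b_i|)\bigr)^{1/i}.$$

This is the effective order used in [2], or R-order [7]. When [2] says that the order equals $p$, what is argued there is that it is at least $p$. We shall also give conditions for equality.

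2.3.3 Put $g(x)=x/f(x)$, with $g(0)=1$. Since $f(x)/x=\int_0^1f'(\theta x)\,d\theta$, the function $g$ is $C^{n-1}$ near 0 if $f$ is $C^n$. We have $g'(0)=0$ exactly when $f''(z)=0$, and $g''(0)=0$ exactly when $3f''(z)^2=2f'(z)f'''(z)$. Replacing $f(x)$ by $-f(-x)$ reflects both $g$ and the iteration, so we may choose the sign of $b$ when convenient.

2.3.4 In both algorithms, one of any five consecutive steps halves. The points $a,b,c,d$ lie in the bracket of two steps earlier, so they all tend to 0. An assertion about *late* steps is one that holds with finitely many exceptions. The symbols $o$ and $O$ refer to this limit. We write $\sim$ for equality up to a factor tending to 1, and $\asymp$ for equality up to a factor between two positive constants.

2.3.5 Given positive weights $w=(w_1,w_2,w_3)$, the *size* of a state is

$$\eta=\max\bigl(|b|^{1/w_1},|a|^{1/w_2},|d|^{1/w_3}\bigr).$$

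We follow a block of steps by means of the size $\eta$ at its beginning. A state has *exponents* $(B,A,D)$ if $b=O(\eta^B)$, $a=O(\eta^A)$ and $d=O(\eta^D)$. Thus every block begins with exponents $w$. Exponents are compared componentwise.

### 2.4 Properties

2.4.1 LEMMA. *Let the data be as in Section 2.1, and let $N\ge4$. If one of any $N$ consecutive steps halves, then fewer than $Nt$ evaluations are used.*

PROOF. After $N(\lceil t\rceil-2)$ steps the bracket has length at most $4\tau$. By S2 every step shortens it by at least $\tau$, so at most two more steps follow. Including $f(x_0)$ and $f(x_1)$, there are at most $N(\lceil t\rceil-2)+4\le N(\lceil t\rceil-1)<Nt$ evaluations. □

The other lemmas concern the setting of paragraph 2.3.2.

2.4.2 LEMMA. *As the nodes tend to 0,*

$$l\sim-ab\,g[a,b],\qquad r\sim abd\,g[a,b,d].\tag{2.4.1}$$

PROOF. Put $F=1/f$. By Section 2.2, $g[a,b]=l\,F[a,b]$ and $g[a,b,d]=r\,F[a,b,d]$. Now $F(x)=1/x+(g(x)-1)/x$, and the last term is $C^2$. Hence $F[a,b]=-1/(ab)+O(1)$ and $F[a,b,d]=1/(abd)+O(1)$. □

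2.4.3 LEMMA. *A late plain step has $x=o(b)$, replaces $(b,a,d)$ by $(x,b,a)$, and leaves $b=o(c)$. If $b=o(c)$ holds before the step, the proposal is accepted and $x\ne m$.*

PROOF. Take $b>0>c$. From $|f(b)|\le|f(c)|$ and $f(x)\sim x$ we get $m\le o(b)$. By (2.4.1), $y=o(b)$, so $x=\max(y,m)=o(b)$. Hence the first line of S3 applies, and $x=o(e)$. If $b=o(c)$, then $m\sim c/2$, so $m<y<b$. □

2.4.4 LEMMA. *Let $q>1$. Suppose the late steps can be divided into consecutive blocks of bounded length, such that a block of $n$ steps turns the exponents $w$ into at least $q^nw$. Then the order is at least $q$.*

PROOF. A block changes the size from $\eta$ to $\eta'\le C\eta^{q^n}$, with a fixed $C\ge1$. With $\kappa=C^{1/(q-1)}$ this gives $\kappa\eta'\le(\kappa\eta)^{q^n}$. Starting where $\kappa\eta<1$, we obtain $\log(1/|b_i|)\ge\text{const}\cdot q^i$ at the ends of the blocks. The bound extends to all late $i$, because $f$ is monotone near 0 and so $|f(b_i)|$ does not increase. □

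## 3. ALGORITHM M

### 3.1 Definition

Algorithm M proposes $l$ if $k\le1$, $r$ if $k=2$, and $m$ if $k=3$. The last kind of step is a *bisection*.

### 3.2 Additional Remarks

A late bisection follows a plain step, so $b=o(c)$ and $m\sim c/2$. It therefore crosses, replaces $(b,a,d)$ by $(b,m,a)$, and preserves $b=o(c)$. By Lemma 2.4.3, all late proposals are accepted, and every late halving step crosses. In particular, $ab<0$ after a late halving step.

### 3.3 Properties

3.3.1 THEOREM. *For data as in Section 2.1, algorithm M uses fewer than $4t$ evaluations.*

PROOF. A step with $k=3$ halves. Apply Lemma 2.4.1 with $N=4$. □

3.3.2 THEOREM. *Let $f$ be $C^4$ on the initial bracket and have just one zero $z$ there, which is simple. Then the order of algorithm M, in the sense of paragraph 2.3.2, is at least $p_1$. It equals $p_1$ if $f''(z)\ne0$.*

PROOF. We distinguish two cases.

(A) *There are finitely many bisections.* Every late step has $x=O(ab)$. It turns the exponents $w=(p_1^2,p_1,1)$ into $(p_1^2+p_1,p_1^2,p_1)=p_1w$, and Lemma 2.4.4 applies.

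(B) *There are infinitely many bisections.* A late bisection is preceded by a halving step and then three steps that do not cross. Say these three start from $b=u_0>0>a$ and produce $u_1,u_2,u_3>0$. By (2.4.1),

$$g[a,u_0]>0,\qquad g[u_0,u_1]<0,\qquad g[u_0,u_1,u_2]>0.\tag{3.3.1}$$

The first two inequalities give $g[a,u_0,u_1]<0$, because $u_1>a$. By the mean value theorem for divided differences, both $g'$ and $g''$ change sign in $[a,u_0]$. These intervals shrink to 0, so $g'(0)=g''(0)=0$.

Since $g$ is $C^3$, we have $g'(x)=O(x^2)$ and $g''(x)=O(x)$. By (2.4.1), in a state with exponents $(B,A,D)$,

$$l\ \text{ has exponent }\ B+A+2\min(B,A),\qquad r\ \text{ has exponent }\ B+A+D+\min(B,A,D).$$

Take $w=(7,4,1)$. Let each bisection and the next three steps form a block. These three steps are plain, and the first two propose $l$. Whichever proposal the third uses, the block gives

$$(7,4,1)\to(7,0,4)\to(7,7,0)\to(28,7,7)\to(49,28,7)=7w.$$

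Every other step is a block by itself and gives at least $(13,7,4)\ge\frac74w$. Since $7>p_1^4\approx6.854$ and $\frac74>p_1$, Lemma 2.4.4 applies again.

Finally, let $f''(z)\ne0$, so that $g'(0)\neq0$. The first two inequalities of (3.3.1) arise before any late step with $k=2$, and they are now impossible. So all late steps propose $l$, and $|b_{i+1}|\asymp|b_ib_{i-1}|$. Hence $\log(1/|b_i|)=O(p_1^i)$. □

## 4. ALGORITHM R

### 4.1 Definition

Algorithm R proposes $l$ in its first step. Afterwards it proposes $r$ if $k\le2$, $2r-b$ if $k=3$, and $m$ if $k=4$. A step with $k=3$ is called *doubled*.

### 4.2 Additional Remarks

4.2.1 A late doubled step follows a plain step, so $b=o(c)$. Write $r_0$ for its value of $r$. The proposal $2r_0-b\sim-b$ is accepted and the step crosses, so $k=4$ does not occur late. The new $a$ and $b$ are the old $b$ and $2r_0-b$, in some order, and the new $d$ is the old $a$. In the new state,

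$$c=a,\qquad ab<0,\qquad a+b=2r_0,\qquad m=r_0.\tag{4.2.1}$$

4.2.2 By Lemma 2.4.3, a late step can have $x=m$ only directly after a doubled step, and by (4.2.1) it then leaves $ad<0$. A crossing step leaves $ab<0$. So after every late halving step, $a$ or $d$ has the sign opposite to that of $b$.

### 4.3 Properties

4.3.1 THEOREM. *For data as in Section 2.1, algorithm R uses fewer than $5t$ evaluations.*

PROOF. A step with $k=4$ halves. Apply Lemma 2.4.1 with $N=5$. □

4.3.2 THEOREM. *Let $f$ be $C^5$ on the initial bracket and have just one zero $z$ there, which is simple. If algorithm R rejects only finitely many proposals, then its order, in the sense of paragraph 2.3.2, is at least $p_2$. If $3f''(z)^2\ne2f'(z)f'''(z)$, this proviso holds automatically and the order equals $p_2$.*

PROOF. We distinguish two cases.

(A) *There are finitely many doubled steps.* All late proposals are accepted, and $x=O(abd)$. Each step turns $w=(p_2^2,p_2,1)$ into $p_2w$, and Lemma 2.4.4 applies.

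(B) *There are infinitely many doubled steps.* Say the three steps before a late doubled step start from $(b,a,d)=(u_0,a,d)$, with $u_0>0$. They do not halve, so their proposals $u_1,u_2,u_3$ are accepted and positive. By (2.4.1), the third gives $g[u_0,u_1,u_2]>0$. If $a<0$, the second gives $g[a,u_0,u_1]<0$. Otherwise $d<0$ by paragraph 4.2.2, and the first gives $g[d,a,u_0]<0$. Thus $g''$ changes sign arbitrarily near 0, and $g''(0)=0$. This deduction does not use the proviso.

Put $K=g'''(0)/6$. Since $g$ is $C^4$, Taylor's formula gives

$$g[a,b,d]=K(a+b+d)+O(a^2+b^2+d^2).\tag{4.3.1}$$

So $r$ has exponent $B+A+D+M$, where $M=\min(B,A,D)$. This improves to $B+A+D+2M$ if $K(a+b+d)=O(\eta^{2M})$.

Take $w=(4,2,1)$. Let each doubled step and the next three steps, which are plain, form a block. Here $r_0$ has exponent 8, and the block gives

$$(4,2,1)\to(4,4,2)\to(12,4,4)\to(28,12,4)\to(48,28,12)\ge12w.$$

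The third arrow uses the improved exponent, since at that point $a+d=2r_0$ and hence $a+b+d=O(\eta^8)$. Every other step is a block by itself and gives $(8,4,2)=2w$. Since $12>p_2^4\approx11.44$ and $2>p_2$, Lemma 2.4.4 applies.

Finally, if $g''(0)\ne0$, case (B) cannot occur. Then no late proposal is rejected, and $|b_{i+1}|\asymp|b_ib_{i-1}b_{i-2}|$. Hence $\log(1/|b_i|)=O(p_2^i)$. □

## 5. RECURRING REJECTIONS IN ALGORITHM R

### 5.1 Definition

Let $\lambda=\frac12(19+\sqrt{481})\approx20.466$ be the positive root of $\lambda^2=19\lambda+30$, and put $p_*=\lambda^{1/5}=1.828\ldots$. Since $p_2^5\approx21.05$, we have $p_*<p_2$.

### 5.2 Properties

5.2.1 THEOREM. *Let $f$ be $C^5$ on the initial bracket and have just one zero there, which is simple. Then the order of algorithm R is at least $p_*$, however many proposals are rejected. It is at least $p_2$ unless $g''(0)=0\ne g'''(0)$.*

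PROOF. By the proof of Theorem 4.3.2, we may assume that there are infinitely many doubled steps, so that $g''(0)=0$ and (4.3.1) holds.

(A) $K=0$. The improved exponent now applies in every step. Use the same blocks as before, with one change. If the proposal after a doubled step is rejected, that step has $x=r_0$ and halves, so three more plain steps follow. These five steps form a block, which gives

$$(4,2,1)\to(4,4,2)\to(9,4,4)\to(25,9,4)\to(46,25,9)\to(98,46,25)\ge23w.$$

Since $23>p_2^5$, the order is at least $p_2$.

(B) $K\ne0$. By reflection take $K>0$. Whenever $a$ and $b$ are $o(d)$, formulas (2.4.1) and (4.3.1) give

$$r\sim K\,ab\,d^2.\tag{5.2.1}$$

By Lemma 2.4.3 and paragraph 4.2.1, this applies to every late step except the second one after a doubled step.

Let $v_1,\dots,v_n$ be the points computed between two consecutive late doubled steps. For $j\ge3$, the point $v_j$ has the sign of $v_{j-1}v_{j-2}$. The last three points have the same sign, which must therefore be positive. Reading the rule backward, we find that all the $v_j$ are positive.

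So every late doubled step starts with $s:=b>0$ and $a>0$, and has $u:=r_0>0$. The next proposal is negative by (4.2.1) and (5.2.1), whereas $v_1>0$. It is therefore rejected, and $v_1=u$. The following three steps do not halve, so $n=4$.

The rejected proposal is negative and $o(s)$, and $m=u>0$. It would have been accepted had $b$ been the negative endpoint $2u-s$. Hence $|f(s)|\le|f(2u-s)|$, which forces $u=O(s^2)$. After the rejection, $(b,a,d)=(u,s,2u-s)$, so (2.4.1) and (4.3.1) give $v_2=O(us^4)$. The values $s',u'$ at the next doubled step satisfy, by (5.2.1),

$$v_3\asymp v_2us^2,\qquad s'=v_4\asymp v_3v_2u^2,\qquad u'\asymp v_4v_3v_2^2.\tag{5.2.2}$$

Thus $s'=O(u^5s^{10})$ and $u'=O(u^9s^{24})$.

Put $\Lambda=(\lambda-9)\log(1/s)+5\log(1/u)$. The equation for $\lambda$ gives $\Lambda'\ge\lambda\Lambda-O(1)$. As $\Lambda\to\infty$, after $\nu$ cycles we have $\Lambda\ge\text{const}\cdot\lambda^\nu$. Moreover $\log(1/u)\asymp\Lambda$, because $u<s$. Each cycle has five steps, and $b=u$ after one of them, so the order is at least $\lambda^{1/5}$. □

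5.2.2 THEOREM. *Let*

$$f(x)=\frac{x}{1+x+x^3-5x^4},\qquad x_0=\varepsilon+3\varepsilon^2,\qquad x_1=-\varepsilon.$$

*For every sufficiently small $\varepsilon>0$, the order of algorithm R is exactly $p_*$.*

PROOF. Here $f(x)=x-x^2+O(x^3)$, $g''(0)=0$ and $K=1$. With $\sigma=a+b+d$ we have

$$g[a,b,d]=\sigma-\tfrac52(\sigma^2+a^2+b^2+d^2).$$

Say that a state is of *type* $(s,u)$ if $k=0$, $b=u$, $|a|=s$, $ad<0$, $c$ is the negative one of $a$ and $d$, and

$$s^3\le u\le2s^2,\qquad 0\le\sigma\le\tfrac92s^2.$$

Our local estimates require only that the nodes be small, so they hold uniformly as $s\to0$.

Initially $|f(x_1)|=\varepsilon+\varepsilon^2+O(\varepsilon^3)$ and $|f(x_0)|=\varepsilon+2\varepsilon^2+O(\varepsilon^3)$, so $b=x_1$. The proposal $l\sim\varepsilon^2$ is accepted, since $m=\frac32\varepsilon^2$, and the step crosses. It leaves $(b,a,d)=(l,x_1,x_0)$ with $\sigma\sim4\varepsilon^2$, a state of type $(\varepsilon,l)$.

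In a state of type $(s,u)$ we have $|d|\sim s$ and $-g[a,b,d]\asymp s^2$. So the next point is $v_2\asymp us^4$, which is positive. By (5.2.1), the points $v_3,v_4$ and the subsequent value $u'$ of $r$ are positive and satisfy (5.2.2). Thus three steps fail to halve, and a doubled step follows, with

$$s'\asymp u^5s^{10},\qquad u'\asymp u^9s^{24}.\tag{5.2.3}$$

Consequently $u'/s'^2\asymp s^4/u\le s$ and $u'/s'^3\asymp(us)^{-6}$. The first relation gives

$$|f(2u'-s')|-|f(s')|\sim2s'^2>0,$$

so the doubled step leaves $b=s'$. The next proposal is negative by (5.2.1), while $m=u'>0$, so it is rejected. This leaves $(b,a,d)=(u',s',2u'-s')$ with $\sigma=3u'$, a state of type $(s',u')$ with $s'=o(s)$.

For small $\varepsilon$, the five-step cycle therefore repeats forever. By (5.2.3), $\Lambda'=\lambda\Lambda+O(1)$, and hence $\log(1/|b_i|)\asymp p_*^{\,i}$. □

### 5.3 Discussion

The function in Theorem 5.2.2 is analytic. It thus contradicts both Theorem 4.3.2 of [2] and the remark following it, according to which doubled steps eventually cease for analytic functions.

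The algorithm can be repaired as follows. After a doubled step that crosses, test whether $r$ lies between $m$ and $c$. If so, interchange $b$ and $c$ and set $a=c$ before applying S2, keeping the current value of the tolerance.

The proof of Theorem 4.3.1 is unaffected by this change. After a late doubled step, $|b|\sim|c|$ and $r=o(b)$, so $r$ lies in the bracket and is now always accepted. The step still replaces $(b,a,d)$ by $(r,b,a)$ and leaves $b=o(c)$. The proof of Theorem 4.3.2 therefore applies, and its proviso is always satisfied.

## 6. CONCLUSIONS

For a $C^4$ function with a unique, simple zero, algorithm M has the order stated in [2]. The reason is that bisections can recur only if $g'(0)=g''(0)=0$, and then a bisection together with the next three steps raises the size of the state to the seventh power.

For such a function of class $C^5$, algorithm R has order at least $p_2$, except possibly when $g''(0)=0\ne g'''(0)$ and rejections recur. Its worst-case order is exactly $p_*$. The change in Section 5.3 restores the lower bound $p_2$ for the whole class and keeps the bound of $5t$ evaluations.
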